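# Hierarchical Natural Actor-Critic without Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

Global convergence guarantees for actor-critic methods in large populations rely on the agents falling into a few classes of identical copies. We remove this requirement for the multi-agent linear quadratic regulator (LQR). Each of the $n$ agents may have its own dynamics and cost, and the agents interact through $r$-dimensional mean fields attached to a hierarchy of clusters. We give a natural actor-critic algorithm that learns additional mean fields, and prove that it converges globally to the centralized optimum. Neither its iteration count nor its computation per agent depends on the number of agents or of agent types. For a hierarchy of fixed depth, relative accuracy $\epsilon$ and condition number $\kappa$, the learned policy uses $O(r\kappa\log(\kappa/\epsilon))$ mean fields per cluster. We show that this order is optimal for small $\epsilon$. When the mean fields are excited, one trajectory of length $O(\epsilon^{-1}\log n)$ suffices for the critic, which is optimal in $n$ and $\epsilon$.

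**Keywords:** linear quadratic regulator, actor-critic algorithms, mean-field reinforcement learning, heterogeneous agents, low-rank approximation

## 1. Introduction

Cooperative multi-agent reinforcement learning has to cope with a joint state whose dimension grows with the population. Mean-field methods avoid this growth through symmetry, since interchangeable agents can share one policy. For the LQR, Luo, Yang, Wang and Kolar (2019) extended this approach to *partially exchangeable* systems, in which the $n$ agents form $L$ subpopulations of identical copies. Such a system splits exactly into $L+1$ smaller regulators. Their main result (Theorem 2 of that paper) shows that natural actor-critic, run on these regulators with an accurate critic, converges globally at a linear rate. The dimensions of the regulators do not depend on the sizes of the subpopulations.

Identical copies are rare in applications. Loads on a power grid, for example, interact through a few aggregates, but no two have the same parameters. One must then take $L=n$, and Luo et al. observe that their decomposition gains nothing in this case. The policy and the critic have order $n^2$ parameters. The iteration bound also grows linearly in $n$, because the stepsize is inversely proportional to the total initial cost.

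We show that low-dimensional interaction is enough, with no symmetry at all. There are two obstacles. First, an agent's optimal action no longer depends only on its own state and the mean field, so further shared statistics must be learned. Second, each policy evaluation can multiply the number of such statistics, and discarding some of them can destabilize the system. We handle both obstacles by keeping the iterates near a path of regularized optimal policies, each of which we show to be compressible.

This paper makes three contributions. First, we prove global convergence of a hierarchical natural actor-critic algorithm for fully heterogeneous agents and hierarchies of any depth (Theorem 1). The benchmark is the centralized optimum of the finite system, and no error term arises from heterogeneity or from a mean-field limit. Second, we give a critic whose sample size is logarithmic in $n$ and whose computation is linear in $n$ for a given sample size (Theorem 2). Third, we prove matching lower bounds on the number of learned mean fields and on the sample size (Theorem 3).

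### 1.1 Related Work

For a single LQR, Fazel et al. (2018) proved global convergence of the natural gradient and Gauss–Newton methods, the latter being the policy iteration of Hewer (1971). Yang et al. (2019) analyzed natural actor-critic, and Zhou and Lu (2023) and Ju et al. (2022) obtained sample complexity $\tilde O(1/\epsilon)$. Inexact policy iteration is studied by Krauth et al. (2019) and Rodríguez et al. (2026), single-loop updates by Na and Lee (2026), and certainty equivalence by Mania et al. (2019). These works use dense gains, which in our setting have order $n^2$ entries. Our Lemma 3 is a local estimate of a kind that is standard in this literature.

Learning results for mean-field LQR assume one population (Carmona et al., 2019) or finitely many types (Luo et al., 2019; Gagrani et al., 2020). The decomposition by types is due to Arabneydi and Mahajan (2016). Huang et al. (2012) allow a continuum of types, with a known model and optimality as $n\to\infty$. Qu et al. (2022) treat heterogeneous agents on sparse graphs and approximate stationary points. Carmona and Laurière (2026) list heterogeneous populations among the directions for further research.

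Several of our tools come from numerical analysis. With a known model, Riccati equations can be solved using hierarchical and low-rank structure (Grasedyck et al., 2003; Kressner et al., 2020). Our Proposition 1 belongs to that tradition, and its convergence estimate follows Lincoln and Rantzer (2006). Hackbusch et al. (2008) showed that a fast iteration tolerates truncation near a compressible limit. We make this principle global by path following (Nesterov and Nemirovskii, 1994). Perdomo et al. (2021) used a related continuation, in the discount factor, for stabilization. To our knowledge, global convergence of a compressed actor-critic method to the centralized optimum, and the sharp count of mean fields, are new.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the positive semidefinite order. The operations $\operatorname{vec}$ and $\operatorname{rows}$ stack their arguments vertically, and $\operatorname{cols}$ stacks them horizontally. A matrix $\Delta$ acting on state-action pairs has blocks $\Delta^{11},\Delta^{12},\Delta^{21},\Delta^{22}$. The matrix $\Pi=\operatorname{cols}(0,I)$ selects the action. The letter $c$ denotes universal constants.

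## 2. Background

We recall the LQR in §2.1 and the actor updates in §2.2.

### 2.1 Linear Quadratic Regulator

Let $v_t=\operatorname{vec}(x_t,u_t)$ and $\Theta=\operatorname{cols}(A,B)$. The state evolves by $x_{t+1}=\Theta v_t+w_t$, and the cost per step is $v_t^\top Wv_t$ with $W\succ0$. For a gain $K$, put $L_K=\operatorname{rows}(I,-K)$ and $A_K=\Theta L_K$. The gain is *stable* if $A_K$ has spectral radius below one. Its value and action-value matrices then solve

$$P_K=L_K^\top\Delta_KL_K,\qquad \Delta_K=W+\Theta^\top P_K\Theta .$$

Suppose $u_t=-Kx_t+z_t$, where $w_t\sim N(0,\Phi)$ and $z_t\sim N(0,\Xi)$ are independent of each other and over time. The average cost is

$$C(K)=\operatorname{tr}(P_K\Phi)+\operatorname{tr}(\Delta_K^{22}\Xi). \tag{1}$$

Define $\mathcal G(\Delta)=(\Delta^{22})^{-1}\Delta^{21}$ and $\mathcal R(\Delta)=((\Delta^{-1})^{11})^{-1}$. For $\Delta\succ0$, the minimum of $v^\top\Delta v$ over $u$ equals $x^\top\mathcal R(\Delta)x$ and is attained at $u=-\mathcal G(\Delta)x$.

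We use the following classical facts (Anderson and Moore, 2007). If a stable gain exists, there is a stable gain $K^*$ whose matrices $P^*,\Delta^*$ satisfy $K^*=\mathcal G(\Delta^*)$ and $P^*=\mathcal R(\Delta^*)$. From every initial state, it minimizes $\sum_t v_t^\top Wv_t$ over all square-summable noiseless trajectories. In particular $P^*\preceq P_K$ for every stable $K$.

Write $H^*=(\Delta^*)^{22}$. Completing the square gives

$$L_K^\top WL_K+A_K^\top P^*A_K=P^*+(K-K^*)^\top H^*(K-K^*). \tag{2}$$

Subtracting (2) from the equation for $P_K$ shows that, for stable $K$,

$$P_K-P^*\succeq (K-K^*)^\top H^*(K-K^*). \tag{3}$$

Since $\Pi\Delta L_{\mathcal G(\Delta)}=0$, we also have

$$\mathcal G(\Delta')-\mathcal G(\Delta)=(\Delta'^{22})^{-1}\Pi(\Delta'-\Delta)L_{\mathcal G(\Delta)}. \tag{4}$$

We call a stable gain **$\epsilon$-optimal** if $P_K\preceq(1+\epsilon)P^*$. By (1), this implies $C(K)\le(1+\epsilon)C(K^*)$ for all $\Phi$ and $\Xi$, including noise that is correlated across agents.

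### 2.2 Natural Actor-Critic

Let $E_K=\Delta_K^{22}K-\Delta_K^{21}=-\Pi\Delta_KL_K$. For the Gaussian policy above, the natural gradient of $C$ is $2\Xi E_K$. Isotropic exploration gives the update $K-\eta E_K$ used by Luo et al. Taking $\Xi$ proportional to $(\Delta_K^{22})^{-1}$ gives the Gauss–Newton update $K-(\Delta_K^{22})^{-1}E_K=\mathcal G(\Delta_K)$. A critic supplies an estimate of $E_K$ or $\Delta_K$. We analyze both updates.

## 3. Hierarchical Systems with Heterogeneous Agents

We introduce the model in §3.1, the policy class in §3.2, and the algorithm in §3.3.

### 3.1 Hierarchical Coupling

Let $\mathcal P_0,\dots,\mathcal P_D$, with $D\ge1$, be successively coarser partitions of the $n$ agents into clusters. The partition $\mathcal P_0$ consists of singletons, and $\mathcal P_D$ has one cluster. Write $v^i=\operatorname{vec}(x^i,u^i)$ and $v^S=\operatorname{vec}((v^i)_{i\in S})$.

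**Definition 1 (Hierarchically coupled system).** Each cluster $S\in\mathcal P_\ell$, $\ell\ge1$, has a mean field $m^S=G^Sv^S\in\mathbb R^r$. The matrix $G^S$ is known and is scaled so that $\|G^S\|^2\le1/|S|$, as for an average. Let $\varphi^i$ stack $v^i$ with the mean fields of the $D$ clusters containing $i$, and let $p$ bound its dimension. The dynamics and the total cost per step are

$$x^i_{t+1}=\Theta_i\varphi^i_t+w^i_t,\qquad \sum_{i=1}^n(\varphi^i_t)^\top W_i\varphi^i_t ,$$

with $W_i$ symmetric. No relation between the matrices $(\Theta_i,W_i)$ of different agents is assumed.

**Definition 2 (Auxiliary systems).** For $0\le\ell\le D$, the system $\mathcal S_\ell$ is obtained by setting all mean fields above level $\ell$ to zero in the dynamics and the cost. It is an LQR with joint matrices $(\Theta^\ell,W^\ell)$.

Thus $\mathcal S_0$ consists of isolated agents, $\mathcal S_\ell$ decouples across the clusters of $\mathcal P_\ell$, and $\mathcal S_D$ is the true system.

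Lemma 1 of Luo et al. puts every partially exchangeable LQR in this form with $D=1$. The mean field stacks the rescaled subpopulation averages of states and actions, and $(\Theta_i,W_i)$ is constant on each subpopulation.

### 3.2 Hierarchical Policies

A matrix is *block diagonal over* a partition if its entries linking different clusters vanish.

**Definition 3 (Families and width).** A *family* is a tuple $X=(X^0,\dots,X^D)$ in which $X^\ell$ is block diagonal over $\mathcal P_\ell$. It has *width* at most $q$ if, for every $\ell\ge1$, each $\mathcal P_\ell$-block of the increment $X^\ell-X^{\ell-1}$ has rank at most $q$. The *truncation* $[X]_q$ keeps $X^0$ and replaces each such block by its rank-$q$ truncated singular value decomposition.

From now on, matrix operations, matrix inequalities and stability are understood level by level, and $\|X\|=\max_\ell\|X^\ell\|$. In this way §2 applies to all auxiliary systems at once.

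A gain family $K$ of width $s$ acts on the true system through $u=-K^Dx$. Each cluster broadcasts $s$ weighted sums of its members' states, which we call *learned mean fields*. Each agent responds linearly to its own state and to the $Ds$ numbers it receives.

**Lemma 1.**

(a) Width is subadditive under sums and products. It is not increased by transposition, inversion, $\mathcal G$ or $\mathcal R$.

(b) If $Y$ has width at most $q$, then $\|[X]_q-X\|\le2D\|X-Y\|$.

(c) The families $\Theta$ and $W$ have widths at most $r$ and $2r$.

(d) For families of width at most $q$ stored in factored form, truncation and each operation in (a) take $n\cdot\mathrm{poly}(p,D,q)$ arithmetic operations.

### 3.3 Hierarchical Actor-Critic Algorithm

Let $K_0$ be the initial gain family. We add the penalty $\tau\|u+K_0x\|^2$ to the cost, so that $W$ becomes

$$W_\tau=W+\tau\operatorname{cols}(K_0,I)^\top\operatorname{cols}(K_0,I).$$

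A subscript $\tau$ marks quantities computed with this cost, such as $P_{K,\tau}$, $E_{K,\tau}$ and $K^*_\tau$. The algorithm lowers $\tau$ to zero.

> **Algorithm 1 (Hierarchical natural actor-critic with learned mean fields).**
>
> **Input:** $K_0$, number of rounds $N$, penalties $\tau_j$, stepsizes $\eta_j$, width $s$, inner length $J$, and one of the options NG and GN.
>
> **For** $j=0,\dots,N-1$:
>
> - **Option NG.** Set $K\leftarrow K_j$. For $i=1,\dots,J$:
>   - *Critic step.* Obtain an estimate $\hat E$ of $E_{K,\tau_j}$.
>   - *Actor step.* Set $K\leftarrow[K-\eta_j\hat E]_{(i+1)s}$.
> - **Option GN.**
>   - *Critic step.* Obtain an estimate $\hat\Delta$ of $\Delta_{K_j,\tau_j}$.
>   - *Actor step.* Set $K\leftarrow\mathcal G(\hat\Delta)$.
> - **Compression.** Set $K_{j+1}=[K]_s$.
>
> **Output:** the gain $K_N^D$.

## 4. Main Results

In §4.1 we replace the exact decomposition of exchangeable systems by an approximate one. We state the convergence results in §4.2 and the lower bounds in §4.3. The main theorem is proved in §4.4.

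### 4.1 Approximate Decomposition

**Assumption 1.** Each $W^\ell$ is positive definite. We rescale the cost so that $W\succeq I$.

**Assumption 2.** The family $K_0$ is stable and has width at most $r$.

For partially exchangeable systems, these follow from Assumptions 1 and 2 of Luo et al. Fix $\kappa\ge2$ with

$$\|P_{K_0}\|\le\kappa,\qquad\|\Delta_{K_0}\|\le\kappa .$$

These are operator norms rather than total costs, so $\kappa$ need not grow with $n$.

The penalty vanishes along $K_0$, so $P^*_\tau\preceq P_{K_0,\tau}=P_{K_0}$. Hence, for all $\tau\ge0$ and stable $K$,

$$P^*_\tau\preceq\kappa I,\quad W+\Theta^\top P^*_\tau\Theta\preceq\kappa I,\quad (1+\tau)I\preceq H^*_\tau\preceq(\kappa+\tau)I,\quad \|L_K\|^2\le\|P_{K,\tau}\|. \tag{5}$$

Both $P^*_\tau$ and $H^*_\tau$ are nondecreasing in $\tau$.

**Proposition 1 (Compressibility).** Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and put

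$$s=6r\big(1+\lceil\kappa\log(\kappa/\delta)\rceil\big). \tag{6}$$

For every $\tau\ge0$ there is a family $\tilde\Delta\succeq W_\tau$ of width at most $s$ with $\|\tilde\Delta-\Delta^*_\tau\|\le\delta$. In the setting of Luo et al., the same holds with $s=r$.

### 4.2 Global Convergence

Fix $\epsilon\in(0,1)$. Let $\bar e=(24D\kappa^{3/2})^{-1}$ for option NG and $\bar e=(24D\kappa)^{-1}$ for option GN. Set

$$\delta=\frac{\min\{\bar e,\sqrt\epsilon\}}{224D^2\kappa^{3/2}},\qquad J=\lceil2\kappa\log(12D\sqrt\kappa)\rceil,\qquad\eta_j=\frac1{\kappa+\tau_j},$$

and take $s$ from Proposition 1. The penalties are

$$\tau_0=\frac{\kappa^3}{\bar e^2},\qquad\tau_{j+1}=\begin{cases}\big(1-\frac{\bar e}{2\sqrt\kappa}\big)\tau_j&\text{if }\tau_j>\bar e^2/(4\kappa^2),\\[2pt]0&\text{otherwise.}\end{cases}$$

As in the theorem of Luo et al., the critic enters only through its accuracy.

**Assumption 3.** Whenever $K$ is stable and $P_{K,\tau}\preceq2\kappa I$, the critic returns a family with $\|\hat E-E_{K,\tau}\|\le\delta$ (option NG) or $\|\hat\Delta-\Delta_{K,\tau}\|\le\delta$ (option GN).

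**Theorem 1 (Global convergence without exchangeability).** Let Assumptions 1–3 hold, and put $N_0=\lceil20\sqrt\kappa\,\bar e^{-1}\log(1/\bar e)\rceil$. Every gain $K$ that Algorithm 1 passes to the critic is stable and satisfies $P_K\preceq(1+2\bar e^2)P_{K_0}$. The output $K_N^D$ is $\epsilon$-optimal for the true system provided that

$$N\ge N_0+\log(1/\epsilon)\quad\text{(NG)},\qquad N\ge N_0+\log_2\log_2(2/\epsilon)\quad\text{(GN)}.$$

The output therefore uses $s=O(r\kappa\log(D\kappa/\epsilon))$ learned mean fields per cluster. The numbers of actor steps are

$$O\big(D\kappa^3\log^2(D\kappa)+\kappa\log(D\kappa)\log(1/\epsilon)\big)\ \text{(NG)},\qquad O\big(D\kappa^{3/2}\log(D\kappa)+\log\log(4/\epsilon)\big)\ \text{(GN)}.$$

None of these quantities involves $n$, the number of agent types, or the noise covariance. An absolute cost gap $\epsilon$, the criterion of Luo et al., follows by applying the theorem with $\epsilon/C(K^*)$.

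The annealing has a price. It adds $N_0$ rounds, and we bound the costs of the iterates without claiming that they decrease monotonically.

We next show that Assumption 3 can be met from data. Run the true system from $x_0=0$ with $u_t=-K_0^Dx_t+z_t$. The Gaussian noises $w_t$ and $z_t$ may be correlated across agents.

**Assumption 4.** Agent $i$ knows $W_i$ and observes $\varphi^i_t$. For some $\nu\ge1$, the covariances of $w^i_t$ and $z^i_t$ are at most $\nu I$. For $t\ge1$, the conditional covariance of $\varphi^i_t$ given $v_0,\dots,v_{t-1}$ is at least $\nu^{-1}I$.

For example, let $D=1$, $n\ge2$ and $K_0=0$, and let the mean field be the average of the $v^i$. If each of $w^i_t$ and $z^i_t$ is the sum of a private and a common standard Gaussian vector, one can take $\nu=5$. Without a common component, $\nu$ grows with $n$. Theorem 1 does not use Assumption 4.

**Theorem 2 (Policy evaluation).** Let Assumptions 1, 2 and 4 hold, and let $\beta\in(0,1)$. Suppose that the trajectory has length

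$$T\ge c\,D\nu^2\kappa^8p\,\delta^{-2}\log(D\kappa\nu np/\beta).$$

With probability at least $1-\beta$, the critic of Appendix A satisfies Assumption 3 simultaneously for all $K$ and $\tau$. For a gain of width $q$, its output has width $O((r+q)\kappa\log(\kappa/\delta))$.

Combining the two theorems, a single trajectory of length $\mathrm{poly}(D,\kappa,\nu)\,p\,\epsilon^{-1}\log(np/\beta)$ yields an $\epsilon$-optimal policy. By Lemma 1(d), once each agent has solved one $p$-dimensional regression, the algorithm takes $\mathrm{poly}(p,D,\kappa,\log(1/\epsilon))$ operations per agent.

### 4.3 Lower Bounds

**Theorem 3.**

(a) Let $r,n\ge2$ be even and $\kappa\ge6$. There is a system with $D=1$ and $K_0=0$ that satisfies Assumptions 1 and 2 with this $\kappa$ and has the following property. If an $\epsilon$-optimal gain is the sum of a matrix block diagonal over agents and a matrix of rank $s$, then

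$$s\ge r\min\Big\{\frac n2,\ \frac{\kappa}{36}\log\frac1{2\kappa^5\epsilon}\Big\}.$$

The same bound holds for stable gains of this form with $C(K)-C(K^*)\le\epsilon$ when $\Phi=I$.

(b) Let $\epsilon\le1/256$ and $n\ge5$. There are $n$ systems, each consisting of $n$ uncoupled scalar agents and having $\kappa=3$, with the following property. Suppose that on each of them a learner observes $T$ transitions, keeps $\mathbb E(x^i_t)^2\le\nu$ for all $i,t$, and returns an $\epsilon$-optimal gain with probability at least $1/2$. Then $T\ge\log(n/4)/(64\nu\epsilon)$.

For $D=1$, $\epsilon\le\kappa^{-12}$ and large $n$, part (a) matches Theorem 1 up to a universal factor. The worst-case number of mean fields is then $\Theta(r\kappa\log(1/\epsilon))$. In particular, linear feedback on the agent's own state and the physical mean field alone cannot reach the optimum.

### 4.4 Proof of Theorem 1

We measure the distance to the regularized optimum by

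$$e_\tau(K)=\big\|(H^*_\tau)^{1/2}(K-K^*_\tau)\big\| .$$

The proof has three steps. We first show that the path $\tau\mapsto K^*_\tau$ leads slowly from $K_0$ to $K^*$. We then describe the problem near the path. Finally, we show that one round contracts the distance to the path, even after compression.

**Lemma 2 (Regularization path).** For $\tau>0$ and $\gamma\in[0,1]$,

$$e_\tau(K_0)\le\kappa^{3/2}/\sqrt\tau,\qquad e_{(1-\gamma)\tau}(K^*_\tau)\le\gamma\sqrt\kappa,\qquad e_0(K^*_\tau)\le\kappa\sqrt\tau .$$

**Lemma 3 (Local estimates).** If $e=e_\tau(K)\le1/\sqrt2$, then $K$ is stable and

$$P_{K,\tau}\preceq(1+2e^2)P^*_\tau,\qquad\|E_{K,\tau}-H^*_\tau(K-K^*_\tau)\|\le2\kappa e^2,\qquad e_\tau(\mathcal G(\Delta_{K,\tau}))\le2\sqrt\kappa\,e^2 .$$

**Lemma 4 (One round).** Let $b=\min\{\bar e,\sqrt\epsilon\}/4$, and suppose that $e=e_{\tau_j}(K_j)\le\bar e$. Then every gain $K$ passed to the critic in round $j$ has $e_{\tau_j}(K)\le\bar e$, and

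$$e_{\tau_j}(K_{j+1})\le e/4+b\quad\text{(NG)},\qquad e_{\tau_j}(K_{j+1})\le e^2/(4\bar e)+b\quad\text{(GN)}.$$

We claim that $e_{\tau_j}(K_j)\le\bar e$ for all $j$. For $j=0$, this is the first bound of Lemma 2. If the claim holds for $j$, Lemma 4 gives $e_{\tau_j}(K_{j+1})\le\bar e/2$. Since $H^*_{\tau_{j+1}}\preceq H^*_{\tau_j}$, the other two bounds of Lemma 2 and the choice of penalties give

$$e_{\tau_{j+1}}(K_{j+1})\le e_{\tau_j}(K_{j+1})+e_{\tau_{j+1}}(K^*_{\tau_j})\le\bar e/2+\bar e/2 .$$

This proves the claim. By Lemmas 3 and 4, every gain passed to the critic is stable, with

$$P_K\preceq P_{K,\tau_j}\preceq(1+2\bar e^2)P^*_{\tau_j}\preceq(1+2\bar e^2)P_{K_0}.$$

The ratio of $\tau_0$ to the threshold $\bar e^2/(4\kappa^2)$ is $4\kappa^5/\bar e^4\le\bar e^{-9}$. So the penalty reaches zero within $2+18\sqrt\kappa\,\bar e^{-1}\log(1/\bar e)\le N_0$ rounds. Write $a_k=e_0(K_{N_0+k})$, so that $a_0\le\bar e$.

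Under option NG, Lemma 4 gives $a_k\le4^{-k}\bar e+\sqrt\epsilon/3$. This is at most $2\sqrt\epsilon/3$ for $k\ge\log(1/\epsilon)$.

Under option GN, Lemma 4 gives $a_{k+1}\le\max\{a_k^2/(2\bar e),2b\}$. By induction, $a_k\le\max\{2\bar e\,2^{-2^k},2b\}$. This is at most $\sqrt\epsilon/2$ for $k\ge\log_2\log_2(2/\epsilon)$.

In both cases $2a_k^2\le\epsilon$. Lemma 3 with $\tau=0$, read at level $D$, shows that the output is $\epsilon$-optimal. ∎

## 5. Technical Proofs

This section proves the remaining statements, except for Theorem 2, which is proved in Appendix A.

### 5.1 Proof of Lemma 1

(a) Sums and transposes are immediate. For products and inverses, work within one cluster of $\mathcal P_\ell$ and use

$$X^\ell Y^\ell-X^{\ell-1}Y^{\ell-1}=(X^\ell-X^{\ell-1})Y^\ell+X^{\ell-1}(Y^\ell-Y^{\ell-1}),$$

$$(X^\ell)^{-1}-(X^{\ell-1})^{-1}=-(X^\ell)^{-1}(X^\ell-X^{\ell-1})(X^{\ell-1})^{-1}.$$

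The map $\mathcal R$ consists of two inversions and the extraction of a submatrix. For $\mathcal G$, apply (4) to consecutive levels.

(b) Each block of each increment of $X$ is within $2\|X-Y\|$ of a matrix of rank at most $q$. By the Eckart–Young theorem, truncation changes it by at most that amount. The norm of a block diagonal matrix is the largest norm of its blocks, and each level involves at most $D$ increments.

(c) On a cluster $S\in\mathcal P_\ell$, both the map $\Theta^\ell-\Theta^{\ell-1}$ and the symmetric bilinear form $W^\ell-W^{\ell-1}$ vanish on $\ker G^S$. This subspace has codimension at most $r$, so their ranks are at most $r$ and $2r$.

(d) Multiplying the block of a family on a cluster $S$ by a vector takes $O(|S|p(p+Dq))$ operations. The factors of a product are obtained from $O(q)$ such multiplications per cluster. The same holds for an inverse, computed level by level with the Woodbury formula and one $q\times q$ inversion per cluster. Truncation needs thin QR factorizations of the factors and a singular value decomposition of order at most $q$. The cluster sizes at each level sum to $n$. ∎

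### 5.2 Proof of Proposition 1

Set $P_{(0)}=0$, and for $k\ge1$ let $\Delta_{(k)}=W_\tau+\Theta^\top P_{(k-1)}\Theta$ and $P_{(k)}=\mathcal R(\Delta_{(k)})$. The family $W_\tau$ has width at most $4r$. By Lemma 1, each step adds at most $6r$ to the width. Hence $\Delta_{(k)}$ has width at most $6rk$.

Let $\alpha_k=(1-1/\kappa)^k$. We show by induction that

$$(1-\alpha_k)P^*_\tau\preceq P_{(k)}\preceq P^*_\tau. \tag{7}$$

This holds for $k=0$, and the upper bound is preserved because $\mathcal R$ is monotone. The lower bound at $k$ gives $\Delta_{(k+1)}\succeq(1-\alpha_k)\Delta^*_\tau+\alpha_kW_\tau$. Minimizing over the action, and using $W_\tau\succeq I$ and $P^*_\tau\preceq\kappa I$, we obtain

$$P_{(k+1)}\succeq(1-\alpha_k)P^*_\tau+\alpha_kI\succeq(1-\alpha_{k+1})P^*_\tau .$$

By (5) and (7), $\|\Delta^*_\tau-\Delta_{(k)}\|\le\kappa\alpha_{k-1}$. Take $\tilde\Delta=\Delta_{(k)}$ with $k=1+\lceil\kappa\log(\kappa/\delta)\rceil$.

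In the setting of Luo et al., let $\mathcal V$ be the $r$-dimensional space of state-action vectors that are constant on each subpopulation. The systems $\mathcal S_0$ and $\mathcal S_1$, together with their initial gains, split orthogonally into a part on $\mathcal V$ and a part on $\mathcal V^\perp$. Their parts on $\mathcal V^\perp$ coincide, since the mean field vanishes there. So $\Delta^*_\tau$ itself has width at most $r$. ∎

### 5.3 Proof of Lemma 2

The penalty matrix annihilates $L_{K_0}$, so

$$H^*_\tau(K^*_\tau-K_0)=\Pi\Delta^*_\tau L_{K_0}=\Pi(W+\Theta^\top P^*_\tau\Theta)L_{K_0}.$$

By (5), the right side has norm at most $\kappa^{3/2}$. The first bound follows from $H^*_\tau\succeq\tau I$.

For the second bound, put $\tau'=(1-\gamma)\tau$, and fix a level and a unit vector $x_0$. For sequences of state-action pairs, let $\langle f,g\rangle_\tau=\sum_tf_t^\top W_\tau g_t$, with associated norm $|\cdot|_\tau$. Let $f$ and $f'$ be the optimal noiseless trajectories from $x_0$ for $\tau$ and $\tau'$, and let $g=f-f'$. Since $g$ is a square-summable trajectory from the zero state, optimality gives $\langle f,g\rangle_\tau=\langle f',g\rangle_{\tau'}=0$. Using $W_{\tau'}=(1-\gamma)W_\tau+\gamma W$ and $|f|_0^2\le|f|_\tau^2\le\kappa$, we get

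$$|g|_{\tau'}^2=\langle f,g\rangle_{\tau'}=\gamma\langle f,g\rangle_0\le\gamma\sqrt\kappa\,|g|_{\tau'} .$$

Therefore

$$x_0^\top(P_{K^*_\tau,\tau'}-P^*_{\tau'})x_0=|f|_{\tau'}^2-|f'|_{\tau'}^2=|g|_{\tau'}^2\le\gamma^2\kappa,$$

and (3) gives the second bound.

Finally, $\|\operatorname{cols}(K_0,I)\|^2=\|L_{K_0}\|^2\le\kappa$, so $W_\tau\preceq(1+\kappa\tau)W$. Hence $P_{K^*_\tau,0}\preceq P^*_\tau\preceq(1+\kappa\tau)P^*$, which gives $\|P_{K^*_\tau,0}-P^*\|\le\kappa^2\tau$. The third bound follows from (3). ∎

### 5.4 Proof of Lemma 3

We omit the subscript $\tau$ and write $Q_K=L_K^\top W_\tau L_K\succeq I$. By (2),

$$(1-e^2)Q_K+A_K^\top P^*A_K\preceq P^* .$$

This Lyapunov inequality shows that $K$ is stable and that $(1-e^2)P_K\preceq P^*$. Hence $X=P_K-P^*$ satisfies $0\preceq X\preceq2e^2P^*$.

We have $B^\top P^*B\preceq H^*$, and $B^\top P^*B\preceq\kappa I$ by (5). Also, $A_K^\top P^*A_K$ and $A_{K^*}^\top P^*A_{K^*}$ are at most $P^*\preceq\kappa I$. It follows that

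$$\|X^{1/2}B(H^*)^{-1/2}\|^2\le2e^2,\qquad\max\big\{\|X^{1/2}B\|^2,\|X^{1/2}A_K\|^2,\|X^{1/2}A_{K^*}\|^2\big\}\le2\kappa e^2 .$$

Since $\Delta_K-\Delta^*=\Theta^\top X\Theta$, the definition of $E_K$ and (4) give

$$E_K=H^*(K-K^*)-B^\top XA_K,\qquad\mathcal G(\Delta_K)-K^*=(\Delta_K^{22})^{-1}B^\top XA_{K^*}.$$

The first identity yields the bound on $E_K$. The second yields the last bound, because $\Delta_K^{22}\succeq H^*$ implies $\|(H^*)^{1/2}(\Delta^{22}_K)^{-1}(H^*)^{1/2}\|\le1$. ∎

### 5.5 Proof of Lemma 4

Write $\tau=\tau_j$ and $\eta=\eta_j$, and let $\tilde\Delta$ be given by Proposition 1. Note that $b=56D^2\kappa^{3/2}\delta$. By Lemma 3 and (5), any $K$ with $e_\tau(K)\le\bar e$ satisfies $P_{K,\tau}\preceq2\kappa I$ and $\|L_K\|^2\le2\kappa$. In particular, Assumption 3 applies to it.

*Compression.* The family $\mathcal G(\tilde\Delta)$ has width at most $s$. By (4) and (5), it is within $\sqrt\kappa\,\delta/(1+\tau)$ of $K^*_\tau$. For any gain family $K$, Lemma 1(b) therefore gives

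$$\|[K]_s-K^*_\tau\|\le(2D+1)\|K-K^*_\tau\|+2D\sqrt\kappa\,\delta/(1+\tau).$$

Since $(1+\tau)I\preceq H^*_\tau\preceq\kappa(1+\tau)I$, we conclude that

$$e_\tau([K]_s)\le3D\sqrt\kappa\,e_\tau(K)+2D\kappa\delta . \tag{8}$$

*Option GN.* Let $K^+=\mathcal G(\Delta_{K_j,\tau})$. Then

$$L_{K^+}^\top L_{K^+}\preceq L_{K^+}^\top\Delta_{K_j,\tau}L_{K^+}\preceq P_{K_j,\tau}\preceq2\kappa I.$$

Since $\delta\le1/2$, we have $\|(\hat\Delta^{22})^{-1}\|\le2/(1+\tau)$. So (4) gives $\|\mathcal G(\hat\Delta)-K^+\|\le3\sqrt\kappa\,\delta/(1+\tau)$. With Lemma 3, this yields $e_\tau(\mathcal G(\hat\Delta))\le2\sqrt\kappa\,e^2+3\kappa\delta$. By (8),

$$e_\tau(K_{j+1})\le6D\kappa e^2+11D\kappa^{3/2}\delta\le e^2/(4\bar e)+b .$$

*Option NG.* Consider inner step $i$. Its input $K$ has width at most $is$. Suppose that $a=e_\tau(K)\le\bar e$, and define

$$K^{\rm lin}=K-\eta H^*_\tau(K-K^*_\tau)=(\eta\Pi\Delta^*_\tau-\Pi)L_K,\qquad\tilde K=(\eta\Pi\tilde\Delta-\Pi)L_K .$$

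By Lemma 1(a), $\tilde K$ has width at most $(i+1)s$. By Lemma 3 and Assumption 3,

$$\|K-\eta\hat E-K^{\rm lin}\|\le\eta(2\kappa a^2+\delta),\qquad\|\tilde K-K^{\rm lin}\|\le\eta\sqrt{2\kappa}\,\delta .$$

Thus $K-\eta\hat E$ is within $\eta\xi$ of both $K^{\rm lin}$ and $\tilde K$, where $\xi=2\kappa a^2+3\sqrt\kappa\,\delta$. By Lemma 1(b), the output $K'$ of the step satisfies $\|K'-K^{\rm lin}\|\le3D\eta\xi$.

By (5), $0\preceq I-\eta H^*_\tau\preceq(1-1/\kappa)I$ and $\eta\|H^*_\tau\|^{1/2}\le\kappa^{-1/2}$. Therefore

$$e_\tau(K')\le\Big(1-\frac1\kappa\Big)a+6D\sqrt\kappa\,a^2+9D\delta\le\Big(1-\frac1{2\kappa}\Big)a+9D\delta .$$

Since $18D\kappa\delta\le\bar e$, all inner iterates satisfy $e_\tau\le\bar e$. After $J$ steps, the distance is at most $e/(12D\sqrt\kappa)+18D\kappa\delta$. Now (8) gives $e_\tau(K_{j+1})\le e/4+56D^2\kappa^{3/2}\delta=e/4+b$. ∎

### 5.6 Proof of Theorem 3

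(a) The system is a population of oscillators with distinct frequencies and a penalty on their average. First let $r=2$ and identify $\mathbb R^2$ with $\mathbb C$. Put $h=\kappa/3\ge2$, $\lambda=\sqrt{1-1/h}$ and $\omega=\exp(2\pi\mathrm i/n)$. Agent $j\in\{0,\dots,n-1\}$ has dynamics and cost

$$x^j_{t+1}=\lambda\omega^jx^j_t+u^j_t/h+w^j_t,\qquad|x^j_t|^2+|u^j_t|^2+|m_t|^2,\qquad m_t=\frac1n\sum_{j'}x^{j'}_t .$$

Here $I\preceq W\preceq2I$ and $\|\Theta\|\le1$. With $K_0=0$, we get $\|P_{K_0}\|\le2h$ and $\|\Delta_{K_0}\|\le2+2h\le\kappa$.

Let $f_k=n^{-1/2}(\omega^{-jk})_j$ be the Fourier basis, indexed modulo $n$. In the true system, $Af_k=\lambda f_{k-1}$ and the state cost matrix is $I+f_0f_0^{\mathsf H}$. The recursion in §5.2 preserves matrices that are diagonal in this basis, and it converges to $P^*$ by (7). Hence $P^*=\sum_kp_kf_kf_k^{\mathsf H}$, where $0\le p_k\le2h$ and

$$p_0=2+\psi(p_{n-1}),\qquad p_k=1+\psi(p_{k-1})\ \ (1\le k<n),\qquad\psi(y)=\frac{\lambda^2y}{1+y/h^2}.$$

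On $[0,2h]$ we have $\exp(-6/h)\le\psi'\le\lambda^2$. Define $p_n=1+\psi(p_{n-1})=p_0-1$, and let $d_k=p_k-p_{k+1}$ for $0\le k<n$. These differences sum to one. By the mean value theorem, each $d_k$ with $k\ge1$ equals $d_{k-1}$ times a value of $\psi'$. So they are all positive, $d_0\ge1-\lambda^2=1/h$, and

$$d_k\ge h^{-1}\exp(-6k/h).$$

The optimal gain is $K^*=\Gamma A$, where

$$\Gamma=\sum_kg(p_k)f_kf_k^{\mathsf H},\qquad g(y)=\frac{y/h}{1+y/h^2},$$

and $g'\ge1/(4h)$ on $[0,2h]$.

Consider the submatrix of $K^*$ with rows from even agents and columns from odd agents. The vectors $f_k$ and $f_{k+n/2}$ agree on even indices and are opposite on odd indices. The restrictions of $\sqrt2f_k$, $0\le k<n/2$, to either index set are orthonormal. Since $A/\lambda$ is diagonal and unitary, the singular values of the submatrix are

$$\frac\lambda2\big(g(p_k)-g(p_{k+n/2})\big)\ge\frac{\lambda d_k}{8h}\ge\frac{\exp(-6k/h)}{12h^2},\qquad0\le k<n/2 .$$

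Over the reals, each of them appears twice. For general even $r$, give each agent $r/2$ independent copies of its oscillator, so that each appears $r$ times.

Let $K$ be a gain as in the statement, with $s<rn/2$. Its corresponding submatrix has rank at most $s$, because the block diagonal part does not meet it. The indices $k\le\lfloor s/r\rfloor$ supply more than $s$ singular values. The Eckart–Young theorem and (3) give

$$\|P_K-P^*\|\ge\|K-K^*\|^2\ge\frac{\exp(-12s/(rh))}{144h^4}.$$

Either accuracy criterion implies $\|P_K-P^*\|\le2h\epsilon$. The claim follows because $288h^5\le2\kappa^5$.

(b) Let $x^j_{t+1}=a_jx^j_t+u^j_t+w^j_t$, with $x_0=0$, independent standard Gaussian noise, and cost $\|x\|^2+\|u\|^2$. In system $i$, set $a_i=8\sqrt\epsilon\le1/2$ and $a_j=0$ for $j\ne i$. Taking $K_0=0$ shows that $\kappa=3$ is admissible and that $I\preceq P^*\preceq\frac43I$.

The only nonzero entry of the optimal gain is the $(i,i)$ entry, which equals $a_iP^*_{ii}/(1+P^*_{ii})\ge4\sqrt\epsilon$. By (3), an $\epsilon$-optimal gain is at distance less than $2\sqrt\epsilon$ from the optimal one. It therefore identifies $i$.

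Compare the law of the observations in system $i$ with their law when all $a_j$ vanish. By the chain rule, the Kullback–Leibler divergence is $\frac12a_i^2\sum_{t<T}\mathbb E(x^i_t)^2\le32\epsilon\nu T$. Fano's inequality gives $\frac12\log n\le32\epsilon\nu T+\log2$, which is the claim. ∎

## Appendix A. Policy Evaluation Algorithm

Our critic uses no prior knowledge of the matrices $\Theta_i$. Unlike the gradient temporal-difference critic used by Luo et al., it is indirect: each agent fits a one-step predictor of its own state, and Bellman backups are carried out with these predictors.

> **Algorithm 2 (Critic with local regressions).**
>
> 1. Once only, each agent computes $\hat\Theta_i=\arg\min_M\sum_{t=1}^T\|x^i_{t+1}-M\varphi^i_t\|^2$. Let $\hat\Theta$ be the family obtained from these matrices as in Definition 2.
> 2. Given $(K,\tau)$, put $\delta'=\delta/\sqrt{2\kappa}$ and $t_0=\lceil4\kappa\log(16\kappa^2/\delta')\rceil$. Starting from $\hat P=0$, repeat $t_0$ times the update $\hat P\leftarrow L_K^\top(W_\tau+\hat\Theta^\top\hat P\hat\Theta)L_K$.
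> 3. Return $\hat\Delta=W_\tau+\hat\Theta^\top\hat P\hat\Theta$ and $\hat E=-\Pi\hat\Delta L_K$.

### A.1 Proof of Theorem 2

By Lemma 1, each backup adds at most $6r+2q$ to the width. This gives the stated width.

*Regression error.* The scaling of $G^S$ gives $\sum_i\|\varphi^i\|^2\le(D+1)\|v\|^2$ for every $v$. Consequently,

$$\|\hat\Theta-\Theta\|\le\sqrt{D+1}\,\max_i\|\hat\Theta_i-\Theta_i\| . \tag{9}$$

Starting from $x_0=0$, the covariance of $v_t$ increases to its stationary value. So $W\succeq I$ and (1) give $\mathbb E\|v_t\|^2\le\kappa\nu np$.

Let $\beta'=\beta/(3n)$. By Markov's inequality, the last hypothesis of Lemma 5 below holds for each agent with $g=(D+1)\kappa\nu np/\beta'$. The other hypotheses follow from Assumption 4, with the filtration generated by $(v_t)$. Lemma 5, a union bound and (9) show that, for the stated $T$, with probability at least $1-\beta$,

$$\|\hat\Theta-\Theta\|\le\zeta:=\delta'/(204\kappa^{7/2}).$$

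The rest of the argument is deterministic on this event.

*Evaluation error.* Let $K$ be stable with $P=P_{K,\tau}\preceq2\kappa I$. Put $Q_K=L_K^\top W_\tau L_K$ and $\hat A=\hat\Theta L_K$. Since $\Theta^\top\Theta\preceq\Theta^\top P_{K_0}\Theta\preceq\kappa I$, we have $\|\hat\Theta\|\le2\sqrt\kappa$ and

$$\|\hat\Theta^\top P\hat\Theta-\Theta^\top P\Theta\|\le\xi:=6\kappa^{3/2}\zeta\le1/2 .$$

Because $L_K^\top L_K\preceq Q_K$, it follows that

$$P=Q_K+Z+\hat A^\top P\hat A,\qquad-\xi Q_K\preceq Z\preceq\xi Q_K .$$

In particular, $\hat A^\top P\hat A\preceq P-I/2\preceq(1-\frac1{4\kappa})P$. Unroll this equation $t_0$ times and compare it with $\hat P=\sum_{t<t_0}(\hat A^t)^\top Q_K\hat A^t$. We obtain

$$(1-\xi)\hat P\preceq P\preceq(1+\xi)\hat P+\exp\Big(-\frac{t_0}{4\kappa}\Big)P .$$

Hence $\|\hat P\|\le4\kappa$ and $\|\hat P-P\|\le4\kappa\xi+2\kappa\exp(-t_0/(4\kappa))$. Therefore

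$$\|\hat\Delta-\Delta_{K,\tau}\|\le4\kappa\|\hat P-P\|+\xi\le102\kappa^{7/2}\zeta+8\kappa^2\exp\Big(-\frac{t_0}{4\kappa}\Big)\le\delta' .$$

Finally, $\|\hat E-E_{K,\tau}\|\le\delta'\|L_K\|\le\delta$. ∎

## Appendix B. Auxiliary Lemma

The following is a special case of Theorem 2.4 of Simchowitz et al. (2018). Their small-ball condition holds here with block length one and probability $3/10$, because the regressors are conditionally Gaussian.

**Lemma 5.** Let $\varphi_t$ be adapted to a filtration $(\mathcal F_t)$, and let $y_t=M\varphi_t+w_t$ be $\mathcal F_{t+1}$-measurable, both of dimension at most $p$. Let $\nu,g\ge1$ and $\beta'\in(0,1)$. Suppose that:

- given $\mathcal F_t$, the vector $w_t$ is centered Gaussian with covariance at most $\nu I$;
- given $\mathcal F_{t-1}$, the vector $\varphi_t$ is Gaussian with covariance at least $\nu^{-1}I$;
- $\sum_{t=1}^T\varphi_t\varphi_t^\top\preceq TgI$ with probability at least $1-\beta'$.

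Put $\Lambda=p(1+\log(g\nu))+\log(1/\beta')$. If $T\ge c\Lambda$, the least-squares estimate satisfies $\|\hat M-M\|\le c\nu\sqrt{\Lambda/T}$ with probability at least $1-3\beta'$.
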